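# A short proof of the convergence of the rolling horizon procedure for average-cost MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Della Vecchia, Di Marco and Jean-Marie showed that, in a finite Markov Decision Process with the average criterion, geometric convergence of Value Iteration carries over to the Rolling Horizon procedure. We derive this theorem from one identity and one remark: an affine function of $n$ which tends to zero along a subsequence is identically zero. The proof needs no optimality equation, no limiting matrix and no convergence rate, and it shows that all long horizons are exactly optimal. We also give a short proof of the convergence of Value Iteration under the five conditions reviewed by these authors, so that no convergence theorem for that algorithm has to be quoted.

**Key-words:** Markov decision processes, Value iteration, Rolling horizon, Multichain models.

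## 1 Introduction

### 1.1 Statement of the problem: optimality of long horizons

Take a controlled Markov chain with a finite state set $S$, finite action sets $A_s$, transition probabilities $p(j|s,a)$ and rewards $r(s,a)$. The gain of a policy $\pi$ and the optimal gain are

$$g^\pi(s)=\liminf_{k\to\infty}\frac1k\,\mathbb E^\pi_s\sum_{t=0}^{k-1}r(s_t,a_t),\qquad g^*(s)=\sup_\pi g^\pi(s). \tag{1}$$

At every step, the Rolling Horizon procedure (**RH**) solves the $n$-step problem from the current state and plays the first action of the solution. It therefore repeats a single decision rule $d_n$, the one found at iteration $n$ of the Value Iteration algorithm (**VI**). Two questions arise.

**Q1** If **VI** converges, does the gain of $d_n$ approach $g^*$, and how fast?

**Q2** Which assumptions on the model guarantee this?

The main theorem of Della Vecchia, Di Marco and Jean-Marie [3, Theorem 2] answers Q1: *if **VI** converges geometrically, so does **RH***. They answer Q2 in [3, Corollary 1] by combining it with results on **VI** quoted from the literature [3, Theorem 1].

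This paper has two aims:

- to give a simpler proof of the main theorem (Theorem 2 below), with a weaker hypothesis and a stronger conclusion;
- to prove the quoted results on **VI** as well, so that the answer to Q2 is self-contained.

After a review of earlier work, Section 2 fixes the notation, Section 3 contains the proofs and Section 4 concludes. The proof of Theorem 2 can be read directly after Section 2.

### 1.2 Literature review

Brown [2] showed that the $n$-step values $v_n$ stay within bounded distance of $ng^*$. Schweitzer and Federgruen characterized the convergence of $v_n-ng^*$ in [13], and proved in [14] that it is always geometric. Simpler proofs of the latter fact are due to Zijm [16] and, for all piecewise affine nonexpansive maps, to Lins [10].

Geometric bounds for **RH** under an ergodicity condition were given by Hernández-Lerma and Lasserre [5]. The eventual optimality of the maximizers of a convergent **VI** is also an old statement. To our recollection it goes back to Odoni [11] and is discussed in the survey [4].

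The multichain proofs known to us proceed in two stages. They first show that late maximizers satisfy $P_dg^*=g^*$, and then evaluate their gain with the Cesàro limit of $P_d$. This is the route of [3], which takes the first stage from Puterman [12, Lemma 9.4.3]. Recent analyses of variants of **VI** by Lee and Ryu [9] and by Zurek and Chen [17] also control $P_dg^*-g^*$ separately.

Our contribution is the argument that removes both stages; we claim none of the theorem statements as new. The following ideas are borrowed.

- Regarding $h+ng^*$ as an invariant half-line is Kohlberg's point of view [8]. Wang and Atia [15] use an asymptotic form of it for robust MDPs.
- The inequalities of Lemma 1 are those of the linear program of Hordijk and Kallenberg [6].
- The comparison of upper and lower limits in Theorem 1 follows Hordijk, Schweitzer and Tijms [7] and [12, Section 9.4].
- The compactness argument in Theorem 3 is that of Lins [10, Theorem 4.2].

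## 2 The Value Iteration algorithm

Let $D$ be the finite set of pure decision rules. A rule $d$, pure or randomized, has a reward vector $r_d$, a stochastic matrix $P_d$ and an affine operator

$$L_dx=r_d+P_dx .$$

Inequalities, maxima and limits of vectors are componentwise, and $\|\cdot\|$ is the maximum norm.

We write $g^d$ for the gain of the stationary policy $(d,d,\dots)$, and call $d$ *optimal* if $g^d=g^*$. Since $L_d^kx=\sum_{t<k}P_d^tr_d+P_d^kx$ and the last term is bounded, definition (1) reads

$$g^d=\liminf_{k\to\infty}\frac1k\,L_d^kx\qquad\text{for every }x\in\mathbb R^S. \tag{2}$$

Starting from a vector $v_0$, the **VI** algorithm computes vectors $v_n$ and rules $d_n\in D$ such that

$$v_{n+1}=\max_{d\in D}L_dv_n=L_{d_{n+1}}v_n. \tag{3}$$

In [3], $v_0=0$. We allow any $v_0$ and any way of breaking ties.

**Convergence concepts.** We use those of [3]. **VI** *converges* if $v_n-ng^*$ has a finite limit $h^*$, and **RH** *converges* if $g^{d_n}\to g^*$. In either case the convergence is *geometric* if, for some $C>0$ and $\delta\in(0,1)$, the distance to the limit is less than $C\delta^n$ for all large $n$.

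## 3 Convergence of VI and RH

Section 3.1 recalls the conditions, Section 3.2 proves convergence and Section 3.3 treats rates. Section 3.4 compares the proofs with earlier ones.

### 3.1 Convergence conditions

A stochastic matrix is *aperiodic* if all its recurrent classes have period one, and *unichain* if it has only one such class. Let $R^*$ be the set of states that are recurrent under at least one optimal pure rule. The conditions collected in [3] are as follows.

**Condition 1.** *Some optimal randomized rule has an aperiodic matrix whose set of recurrent states is $R^*$.*

**Condition 2.** *All optimal pure rules have aperiodic matrices.*

**Condition 3.** *All optimal rules have aperiodic unichain matrices.*

**Condition 4.** *All rules have aperiodic unichain matrices.*

**Condition 5.** *For some $\delta<1$, every difference $\lambda=p(\cdot|s,a)-p(\cdot|s',a')$ satisfies $\max_{B\subset S}\lambda(B)-\min_{B\subset S}\lambda(B)\le2\delta$.*

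We only use the following common consequence.

**Condition 0.** *Each $s\in R^*$ lies in an aperiodic recurrent class of some optimal rule, which may be randomized and may depend on $s$.*

**Remark 1.** Conditions 1 and 2 each give Condition 0 at once, and Conditions 3 and 4 give Condition 2. So does Condition 5. Indeed, two states in different cyclic subclasses of a periodic class have transition laws with disjoint supports, and then $\max_B\lambda(B)-\min_B\lambda(B)=2$.

### 3.2 Convergence results

Lemma 1 and Theorem 1 rely on three groups of textbook facts. Theorem 2 uses none of them.

- **(F1)** An optimal pure rule exists ([1], [12, Section 9.1]). This is also a standing premise of [3].
- **(F2)** *Farkas' lemma.* A finite system $Mh\le c$ is solvable if and only if $\mu c\ge0$ for every row vector $\mu\ge0$ with $\mu M=0$.
- **(F3)** *Finite Markov chains* [12, Appendix A]. For any rule $f$:
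  - The lower limit in (2) is a limit. Hence $P_fg^f=g^f$, and $\nu g^f=\nu r_f$ whenever $\nu P_f=\nu$.
  - Every nonempty closed set contains a recurrent class, and every recurrent class is the support of a stationary law.
  - $\sum_kP_f^k(s,j)<\infty$ when $j$ is transient.
  - The restriction of $P_f$ to an aperiodic recurrent class has a power with positive entries.

Given a vector $h$, put

$$\alpha_d=L_dh-h-g^*,\qquad \beta_d=P_dg^*-g^*.$$

**Lemma 1.** *One can choose $h$ so that $\alpha_d\le0$ and $\beta_d\le0$ for every rule $d$, pure or randomized. For every optimal rule $f$ we then have $\beta_f=0$, and $\alpha_f$ vanishes on the recurrent states of $P_f$.*

*Proof.* Playing $d$ once and an optimal rule afterwards has gain $P_dg^*$. Therefore $\beta_d\le0$.

For $\alpha_d\le0$ it suffices to solve

$$\sum_jp(j|s,a)h(j)-h(s)\le g^*(s)-r(s,a)\qquad(s\in S,\ a\in A_s).$$

Apply (F2), writing a multiplier as $\mu(s,a)=\nu(s)f(a|s)$ with $\nu\ge0$ and $f$ a randomized rule. The condition $\mu M=0$ says that $\nu P_f=\nu$. Then $\mu c=\nu(g^*-r_f)=\nu(g^*-g^f)\ge0$, so the system is solvable.

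Now let $f$ be optimal. Then $\beta_f=P_fg^f-g^f=0$. The stationary law $\nu$ of a recurrent class satisfies $\nu\alpha_f=\nu(r_f-g^f)=0$. Since $\alpha_f\le0$, the vector $\alpha_f$ vanishes on that class. □

**Theorem 1** (Convergence of **VI**). *Under Condition 0, and hence under each of Conditions 1–5, **VI** converges.*

*Proof.* Take $h$ from Lemma 1 and set $x_n=v_n-ng^*-h$. By (3), every pure or randomized rule $d$ satisfies

$$x_{n+1}\ge\alpha_d+n\beta_d+P_dx_n,\qquad\text{with equality for }d=d_{n+1}. \tag{4}$$

*The sequence is bounded.* The equality case gives $x_{n+1}\le P_{d_{n+1}}x_n$, so $\max_sx_n(s)$ does not increase. For an optimal $f$, (4) gives $x_n\ge P_f^nx_0+\sum_{k<n}P_f^k\alpha_f$. The right-hand side is bounded, because $\alpha_f$ is supported on transient states.

*It converges on $R^*$.* Let $s\in R^*$, and let $f$ and $B\ni s$ be the rule and the class given by Condition 0. On the closed set $B$, (4) reads $x_{n+1}\ge P_fx_n$. Thus $m_n=\min_Bx_n$ is nondecreasing, and so converges. Choose $k$ and $\varepsilon>0$ with $P_f^k\ge\varepsilon$ on $B\times B$. Then

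$$m_{n+k}\ge m_n+\varepsilon\,(x_n(s)-m_n),$$

so the nonnegative numbers $x_n(s)-m_n$ tend to $0$.

*It converges everywhere.* Let $u=\limsup x_n$ and $\ell=\liminf x_n$. For each $s$, choose a sequence of indices $n$ along which $x_{n+1}(s)\to u(s)$ and the action $d_{n+1}(s)$ is constant. Call this action $d(s)$; this defines a rule $d\in D$.

Along the sequence chosen for $s$, component $s$ of (4) is an equality for $d$. Boundedness then forces $\beta_d(s)=0$. Taking upper limits in these equalities, and lower limits over all $n$ in the inequality (4), we get

$$u\le\alpha_d+P_du,\qquad \ell\ge\alpha_d+P_d\ell. \tag{5}$$

The first inequality and $\beta_d=0$ give $L_d(h+u+kg^*)\ge h+u+(k+1)g^*$ for all $k$. Since $L_d$ is monotone, $L_d^k(h+u)\ge h+u+kg^*$, and $d$ is optimal by (2).

Subtracting in (5) gives $u-\ell\le P_d(u-\ell)$. The set where $u-\ell$ is largest is therefore closed for $P_d$, and contains a recurrent state. That state belongs to $R^*$, where $u=\ell$. Hence $u=\ell$ everywhere. □

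We come to the main theorem. Its proof uses only (2) and (3).

**Theorem 2** (Convergence of **RH**). *If **VI** converges, there is an $N$ such that $g^{d_n}=g^*$ for all $n\ge N$. In particular, if **VI** converges geometrically, so does **RH**.*

*Proof.* Put $y_n=h^*+ng^*$, so that $v_n-y_n\to0$. Let $E$ be the set of rules $d\in D$ such that $L_dv_n=v_{n+1}$ for infinitely many $n$. Since $D$ is finite, $d_n\in E$ for all large $n$.

Fix $d\in E$. Along the corresponding indices $n$,

$$L_dy_n-y_{n+1}=P_d(y_n-v_n)+(v_{n+1}-y_{n+1})\longrightarrow0. \tag{6}$$

The left-hand side is an affine function of $n$, so it is zero for every $n\ge0$. Thus $L_d^kh^*=h^*+kg^*$ for all $k$, and $g^d=g^*$ by (2). □

Together, Theorems 1 and 2 give:

**Corollary 1.** *Under each of Conditions 1–5, **RH** is optimal for all sufficiently long horizons. In particular, it converges geometrically.*

### 3.3 Convergence rates

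The error of **RH** is eventually zero, so every pair $(C,\delta)$ is admissible for it. The rate of **VI** played no part above. To recover all of [3, Theorem 1], we now deduce that rate from the proof of Theorem 2.

**Theorem 3.** *If **VI** converges, it converges geometrically.*

*Proof.* Let $e_n=v_n-y_n$. For $d\in E$ we found $L_dy_n=y_{n+1}$, whence $L_dv_n-y_{n+1}=P_de_n$. For all large $n$, therefore,

$$e_{n+1}=Ue_n,\qquad\text{where } Ux=\max_{d\in E}P_dx .$$

The map $U$ is positively homogeneous and satisfies $\|Ux-Ux'\|\le\|x-x'\|$.

The set $K=\{x:\|x\|\le1,\ U^kx\to0\}$ is closed, because $\limsup_k\|U^kx\|\le\|x-x'\|$ for every $x'\in K$. On this compact set, the continuous functions $x\mapsto\|U^kx\|$ decrease to $0$. By Dini's theorem they do so uniformly, so there is a $k\ge1$ with $\|U^kx\|\le1/2$ on $K$.

For large $n$, either $e_n=0$ or $e_n/\|e_n\|\in K$. In both cases $\|e_{n+k}\|\le\|e_n\|/2$. □

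**Remark 2.** The proof in [3] also bounds the error of **RH** by that of **VI** as soon as the maximizers preserve $g^*$. This bound follows from the identity in (6). Suppose that $d=d_{n+1}$ satisfies $P_dg^*=g^*$. Then the left-hand side of (6) is a constant vector $c$, with $\|c\|\le\|e_n\|+\|e_{n+1}\|$. Since $L_d^kh^*=y_k+\sum_{t<k}P_d^tc$, we obtain $\|g^*-g^d\|\le\|e_n\|+\|e_{n+1}\|$.

As in [3], the threshold $N$ depends on the model. The next example shows that it cannot be bounded in terms of the convergence constants of **VI** alone.

**Example 1.** Fix an integer $m\ge1$ and let $\varepsilon=2^{-m}/m^2$. There are two states, and state 2 is absorbing with reward $0$. In state 1, action $a$ earns $1$ and stays. Action $b$ earns $1+\varepsilon m$, moves to state 2 with probability $\varepsilon$, and otherwise stays. Thus $g^*=(1,0)$, whereas repeating $b$ has gain $(0,0)$.

From $v_0=0$ we get $v_n=(n+z_n,0)$, where

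$$z_0=0,\qquad z_{n+1}=z_n+\varepsilon\max\{0,\ m-n-z_n\}.$$

The sequence $z_n$ is nondecreasing, constant for $n\ge m$, and at most $\varepsilon m^2=2^{-m}$. Hence $\|e_n\|<2^{-n}$ for all $n\ge0$, whatever the value of $m$. Yet $m-n-z_n>0$ for $n<m$, so **RH** selects $b$ at each of the horizons $1,\dots,m$.

### 3.4 Discussion and comparison of the proofs

**The main theorem.** The proof in [3] has three ingredients:

1. a geometric estimate for $v_{n+1}-v_n-g^*$;
2. the quoted lemma that $P_{d_n}g^*=g^*$ for large $n$, which rests on the multichain optimality equations;
3. the Cesàro limit $P_d^*$, with the identities $P_d^*P_d=P_d^*$ and $g^d=P_d^*r_d$.

Identity (6) replaces all three. Its left-hand side equals

$$(r_d+P_dh^*-h^*-g^*)+n\,(P_dg^*-g^*),$$

and a single passage to the limit makes both coefficients vanish, without any information on their signs. The orbit of $h^*$ under $L_d$ is then known exactly, and the gain is read off from its definition.

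**The corollary.** In [3], the case of Condition 1 depends on [13] and [14], about fifty journal pages in all. Here Lemma 1 and Theorem 1 replace the part of [13] that is needed, namely the sufficiency of Condition 1. The result of [14] is no longer needed for the corollary, and it reappears afterwards as Theorem 3.

## 4 Conclusions

A rule that carries $v_n$ to $v_{n+1}$ infinitely often must carry each point of the asymptote $h^*+ng^*$ to the next one, and is therefore optimal. This proves the main theorem of [3] for every finite model, multichain or not, with any initial vector and any tie-breaking. Theorems 1 and 3 supply the results on **VI** that [3] quotes.

The argument does not tell the user when a horizon is long enough. The problem of a stopping rule for multichain models, discussed in [3], is not addressed here.
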